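\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cv}{\mathrm{cv}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{A Fourth-Root Rule for the Number of Folds in Cross-validation Model Averaging for Partial Linear Functional Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many folds are needed for cross-validation model averaging of penalized splines to be asymptotically optimal in partial linear functional additive models. Let $\rho_n$ be the excess risk of the best average. The $Q$-fold procedure of Liu and Zhang attains this risk when $Q^4\rho_n\to\infty$ and $n\rho_n$ dominates a complexity term. The exponent four is sharp: with two candidates, optimality can fail when $Q^4\rho_n$ is bounded, and the risk ratio can diverge when $Q^4\rho_n\to0$. We then give a corrected criterion, still a convex quadratic program, that is optimal for every $Q\ge2$. The results allow correct candidates, estimated principal component scores, and heteroscedastic errors with no moment beyond the second. In the standard spline setting the complexity term is polylogarithmic in $n$, even when the average runs over all submodels and a continuum of smoothing parameters.
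\end{abstract}

\section{Introduction}

Spectra, growth records and other curves are often used together with scalar measurements to predict a scalar outcome. Functional data analysis usually summarizes each curve by its functional principal component (FPC) scores \citep{rs}. The functional additive model of \citet{my} lets each score act through its own smooth function. Adding a linear term in the scalar predictors gives the partial linear functional additive model of \citet{wong}.

To fit this model one must choose the scalar predictors, the scores and the amount of smoothing. Model averaging combines the competing fits, with weights chosen by a Mallows criterion \citep{hansen}, by the jackknife \citep{hr}, or by multi-fold cross-validation \citep{zcm,zl}. \citet{lz} proposed $Q$-fold cross-validation weights for penalized spline fits of the present model. Their Theorem~1 states that the prediction risk at these weights is asymptotically the smallest possible. It concerns a fixed list of candidates, all misspecified so strongly that the limiting excess risk of the best average dominates $J_n/\sqrt n$, where $J_n$ is the number of knots. Moreover, the prediction risk contains the error variance, so its ratio cannot distinguish between two consistent estimators.

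Later work on cross-validation weights treats the excess risk and a growing number of candidates \citep{yzl,wfj}. These optimality theorems still require the oracle excess risk to dominate $n^{-1/2}$, which excludes the usual nonparametric rates. Smaller remainders are known for other criteria. \citet{peng} shows that Mallows averaging of $M$ affine estimators has the minimax remainder $M/n$ for $M\le\sqrt n$, given independent and identically distributed (i.i.d.) sub-Gaussian errors of known variance. \citet{by} obtain a remainder of order $1/n$ against the best single member of a Tikhonov family with one penalty matrix. For a single ridge estimator, the effect of the smaller training sample on cross-validation is studied by \citet{ld}. We know of no result that gives the number of folds needed for averaging penalized fits.

This paper makes three contributions. First, we prove an oracle inequality in excess risk for the unmodified procedure of \citet{lz}, in which the price of using $Q$ folds is $Q^{-4}$. It needs no misspecification, and it allows growing dimensions and a continuum of candidates with several smoothing parameters. Second, we show that the price $Q^{-4}$ cannot be lowered. Thus, in the worst case, the number of folds must dominate the inverse fourth root of the oracle excess risk. At the rate $n^{-4/5}$, for example, the threshold is $n^{1/5}$. Third, we correct the criterion so that the price disappears for every $Q\ge2$.

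Section~\ref{sec:method} describes the procedures and states the theorems. Section~\ref{sec:designs} examines two designs analytically, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Model framework}

Let $U$ be a random curve with FPC scores $\zeta_k$ and eigenvalues $\lambda_k$. Put $\xi_k=\Phi(\lambda_k^{-1/2}\zeta_k)\in[0,1]$, where $\Phi$ is a distribution function. The model is
\begin{equation}\label{model}
Y_i=\mu_i+\ve_i,\qquad \mu_i=X_i^\top\beta+\sum_{k\ge1}f_k(\xi_{ik}),\qquad i=1,\dots,n.
\end{equation}
The curves may be recorded on a grid and with noise. We call the $X_i$, the curves and their records the \emph{design}. The estimated scores $\wh\xi_{ik}\in[0,1]$ may be any functions of the design, and in particular may use all $n$ curves.

Let $\mathcal A$ be a set of candidates, finite or infinite. Candidate $a$ has a matrix $Z_a$ of scalar predictors and spline bases evaluated at the estimated scores. It also has a positive semidefinite penalty matrix $S_a$, which typically represents $\sum_k\tau_k\int(f_k'')^2$. Redundant constants are removed, so that $Z_a^\top Z_a+S_a$ is nonsingular. The fitted vector is $H_aY$, where
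\[
H_a=Z_a(Z_a^\top Z_a+S_a)^{-1}Z_a^\top .
\]
Let $P$ be the orthogonal projection onto the column space of a full model containing all the candidates. Write $d$ for its rank and $h=\max_iP_{ii}$ for its largest leverage. Note that $d\le nh$.

\subsection{Model averaging by cross-validation criterion}

Let $\W$ be the set of finitely supported probability vectors on $\mathcal A$. A subscript $\om\in\W$ denotes the corresponding average, as in $H_\om=\sum_a\om_aH_a$. Define
\[
L(\om)=\|\mu-H_\om Y\|^2,\qquad R(\om)=\E L(\om),\qquad
r(\om)=\bar\sigma^2+R(\om)/n,
\]
where $\sigma_i^2=\E\ve_i^2$ and $\bar\sigma^2=n^{-1}\sum_i\sigma_i^2$. As in \citet{hansen}, expectations are taken given the design. Then $r$ is the risk of predicting fresh responses at the same design, the criterion of \citet{lz}. Put
\[
L_*=\inf_\W L,\qquad R_*=\inf_\W R,\qquad \rho_n=R_*/n .
\]

Let $Q=Q_n\ge2$ divide $n$. Split the sample into $Q$ equal folds, uniformly at random and independently of the data. For each fold, fit candidate $a$ by minimizing the residual sum of squares over the other folds plus $\vartheta\,\theta^\top S_a\theta$, and predict the omitted responses. Collect the $n$ predictions in $Y_a^{\cv}$. The procedure of \citet{lz} takes $\vartheta=1$ and chooses $\wh\om$ to minimize
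\begin{equation}\label{cv}
CV_Q(\om)=\|Y-Y_\om^{\cv}\|^2 .
\end{equation}
Our corrected procedure takes $\vartheta=1-1/Q$ and chooses $\wt\om$ to minimize
\begin{equation}\label{ccv}
CV_Q^{c}(\om)=\|Y-H_\om Y\|^2+2\sum_a\om_a\,(Y-PY)^\top(H_aY-Y_a^{\cv}).
\end{equation}
The final estimators are $H_{\wh\om}Y$ and $H_{\wt\om}Y$, so the two procedures have the same oracle. Minimization up to an additive error of one is enough for all our results.

\subsection{Computation}

For a finite list of candidates, the corrected weights are computed as follows.
\begin{enumerate}[\it Step 1.]
\item Estimate the scores, and compute the fits $H_aY$ and the residual $Y-PY$.
\item Compute each $Y_a^{\cv}$ with the smoothing parameters multiplied by $1-1/Q$.
\item Minimize \eqref{ccv} over the simplex.
\end{enumerate}
The second term of \eqref{ccv} is linear in $\om$, so Step~3 is a convex quadratic program. The only additional fit is $PY$, and no variance estimate is needed.

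\begin{remark}
The rescaling in Step~2 is equivalent to the common convention of dividing the residual sum of squares by the training size. Using the folds to estimate a penalty for the full-sample fit follows the idea of \citet{burman} and \citet{arlot}.
\end{remark}

\subsection{Asymptotic optimality}

All objects may depend on $n$, while $c$ and $C$ denote positive constants that do not. Probabilities refer to the errors and the partition. The bounds are uniform over designs that share the constants in the conditions. They therefore apply to random designs for which the conditions hold with probability tending to one.

\begin{condition}\label{c1}
The errors are independent, $\E\ve_i=0$, $\sigma_i^2\le C$, and $\|\mu\|^2\le Cn$.
\end{condition}

Condition~\ref{c1} corresponds to Condition~3(a,b) of \citet{lz}.

\begin{condition}\label{c2}
$h\log n\to0$.
\end{condition}

Condition~\ref{c2} is the only restriction on the estimated scores. If the full design matrix $Z$ has rows of squared norm $O(d)$ and $Z^\top Z/n$ has eigenvalues bounded away from zero, then $h=O(d/n)$. The condition is not a formal consequence of the assumptions of \citet{lz}. It replaces their assumptions on the eigenvalues, on smoothness and on convergence of the coefficients. We verify it for a standard design in Section~\ref{sec:designs}.

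The next condition is optional and serves to reduce the remainder.

\begin{condition}\label{c3}
\begin{enumerate}[(a)]
\item $\sigma_i^2\ge c$, and the variables $\ve_i^2$ are uniformly integrable over $i$ and $n$.
\item $\mathcal A$ is a union of $M$ families. In family $m$ the matrix $Z_a$ is fixed, and $S_a=S_{m0}+\sum_{k=1}^{k_m}\tau_kS_{mk}$ with positive semidefinite $S_{mk}$. The vector $\tau$ ranges over a subset of $[n^{-A},n^A]^{k_m}$, where $A>0$ is fixed.
\end{enumerate}
\end{condition}

Part (a) holds for i.i.d.\ errors of finite positive variance multiplied by scales that are bounded above and below. In part (b), $k_m=0$ gives a single candidate, and no two matrices need commute. With a constant $C_A$ depending only on $A$, define
\[
D_n=\sum_{m=1}^M(C_A\log^2n)^{k_m},\qquad
K_n=\begin{cases}\min(d,D_n^2)&\text{under Condition \ref{c3}},\\ d&\text{otherwise},\end{cases}
\]
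and
\[
\Delta_n=K_n+n(h\log n)^{3/2},\qquad \pi_n=\sup_a\|H_a(I-H_a)\mu\|^2 .
\]
A finite list has $D_n=M$. The quantity $\pi_n$ measures the bias caused by the penalties, and it vanishes for unpenalized fits.

\begin{theorem}\label{t1}
Under Conditions \ref{c1} and \ref{c2}, for any $2\le Q\le n$ and each fixed $\delta>0$,
\begin{equation}\label{main}
\max\{L(\wh\om),R(\wh\om)\}\le(1+\delta)\min(L_*,R_*)
+O_p\Big(\Delta_n+\min\Big\{\frac n{Q^4},\,d+\pi_n\Big\}\Big).
\end{equation}
In particular, if $R_*/\Delta_n\to\infty$ and $Q^4\rho_n\to\infty$, then
\begin{equation}\label{opt}
R(\wh\om)/R_*\to1\quad\text{and}\quad L(\wh\om)/L_*\to1\quad\text{in probability}.
\end{equation}
\end{theorem}

Statement \eqref{opt} is stronger than optimality in $r$, because the error variance has been removed from the ratio. Optimality in $r$ itself needs no lower bound on $R_*$. Indeed, $d+\Delta_n=o(n)$ under Condition~\ref{c2}, so \eqref{main} gives the following.

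\begin{corollary}\label{cor1}
Assume Conditions \ref{c1} and \ref{c2} and $\bar\sigma^2\ge c$. If $Q\to\infty$ or $\pi_n=o(n)$, then $r(\wh\om)/\inf_\W r\to1$ in probability, for an arbitrary set of candidates.
\end{corollary}

The next theorem shows that the requirement $Q^4\rho_n\to\infty$ cannot be weakened.

\begin{theorem}\label{t2}
Let $\alpha=\alpha_n\in(0,1/2]$ and $Q=Q_n$ satisfy $n\alpha^4\to\infty$ and $Q\alpha=O(1)$. There is a model of the form \eqref{model}, with i.i.d.\ observations and two candidates, such that the following hold with probability tending to one. Conditions \ref{c1}--\ref{c3} are satisfied, $\Delta_n\le C$, $c\alpha^4\le\rho_n\le C\alpha^4$, and
\[
\frac{R(\wh\om)}{R_*}\ge1+\frac{c}{\sqrt{Q^4\rho_n}} .
\]
\end{theorem}

The threshold is thus sharp at every order of oracle risk with $1/n\ll\rho_n=O(1)$. Taking $\alpha=1/2$ and $Q$ fixed gives a fixed model in which even $r(\wh\om)/\inf_\W r$ stays away from one. Its smoothing parameter is proportional to $n$. \citet{lz} state no bound on the smoothing parameters, so for fixed $Q$ some restriction such as $\pi_n=o(n)$ has to be read into their theorem.

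\begin{theorem}\label{t3}
Under Conditions \ref{c1} and \ref{c2}, for any $2\le Q\le n$ and each fixed $\delta>0$,
\[
\max\{L(\wt\om),R(\wt\om)\}\le(1+\delta)\min(L_*,R_*)+O_p(\Delta_n).
\]
Hence $\wt\om$ satisfies \eqref{opt} whenever $R_*/\Delta_n\to\infty$. If \eqref{ccv} is minimized over a data-dependent subset $\W'\subset\W$, then $L(\wt\om)\le(1+\delta)\inf_{\W'}L+O_p(\Delta_n)$.
\end{theorem}

Two folds therefore suffice after the correction. The last assertion covers candidates whose smoothing parameters are first chosen from the full sample, for instance by maximum likelihood.

\begin{remark}
The exponent four arises as follows. With $\vartheta=1$, the folds assess smoothers whose penalties are too large by the factor $Q/(Q-1)$. Each bias vector then moves by at most a fraction of order $1/Q$ of its length. Individual biases may cancel in the average, but positivity of $I-H_a$ limits the cancellation. If the average has mean squared bias $\rho$, its members have mean squared bias $O(\sqrt\rho)$ on average. The squared perturbation is thus $O(\sqrt\rho/Q^2)$, and this bound is $o(\rho)$ exactly when $Q^4\rho\to\infty$.
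\end{remark}

\section{Two analytical designs}\label{sec:designs}

Both designs use cubic splines on $J_n$ equal knot intervals and the penalty $\sum_k\tau_k\int(f_k'')^2$.

\medskip\noindent\textbf{Design 1.}
The pairs $(X_i,U_i)$ are i.i.d.\ with a fixed distribution. The full model contains a bounded vector $X$ and a fixed number $\bar q$ of scores. The vector $\xi=(\xi_1,\dots,\xi_{\bar q})$ has a density bounded away from zero and infinity on $[0,1]^{\bar q}$, and $\E\,\mathrm{var}(X\mid\xi)$ is positive definite. Further, $J_n\to\infty$, $J_n=O(n^{1/3})$, and
\[
\max_{i\le n,\,k\le\bar q}|\wh\xi_{ik}-\xi_{ik}|=o_p(1/J_n).
\]
For fully observed Gaussian curves with distinct eigenvalues and normal $\Phi$, the usual estimates have maximal error $O_p\{(\log n/n)^{1/2}\}$, by root-$n$ consistency of the eigenelements \citep{hh}.

\begin{proposition}\label{p1}
In Design 1, with probability tending to one:
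\begin{enumerate}[(a)]
\item $h\le CJ_n/n$;
\item $R_*\ge c\min(J_n,n^{1/9})$ for every set of submodels and smoothing parameters, provided that $\sigma_i^2\ge c$ and $\mu_i=X_i^\top\beta+\sum_{k\le\bar q}f_k(\xi_{ik})$ with fixed $\beta$ and fixed continuous $f_k$, not all affine.
\end{enumerate}
\end{proposition}

Let the candidates be any submodels, with any smoothing parameters in $\{0\}\cup[n^{-A},n^A]$. Under Condition~\ref{c3}(a), part (a) makes $\Delta_n$ at most a power of $\log n$. Part (b) and Theorems \ref{t1} and \ref{t3} then give a statement with no assumption on the oracle risk.

\begin{corollary}\label{cor2}
Consider these candidates in the setting of Proposition \ref{p1}(b). Assume Conditions \ref{c1} and \ref{c3}(a), and $J_n\ge n^c$. Then $\wh\om$ satisfies \eqref{opt} if $Q\ge n^{1/4}$, and $\wt\om$ satisfies \eqref{opt} for every $Q\ge2$.
\end{corollary}

Here the full model is correct and may be a candidate, a case excluded by \citet{lz}.

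\medskip\noindent\textbf{Design 2.}
This is the model of Theorem~\ref{t2}. Let $U$ be Gaussian and $\Phi$ normal, so that $\xi_1$ is uniform. Use any score estimates with $\max_i|\wh\xi_{i1}-\xi_{i1}|=O_p(n^{-1/3})$, and let $J_n=\lfloor n^{1/4}\rfloor$. Let $g$ be an eigenfunction of the free beam: $g''''=\lambda_0g$ with $\lambda_0>0$, $g''=g'''=0$ at $0$ and $1$, and $\int g^2=1$. Integration by parts gives
\begin{equation}\label{beam}
\textstyle\int g''\varphi''=\lambda_0\int g\varphi\qquad\text{for all }\varphi\in C^2[0,1].
\end{equation}
Let $\eta,\eta'$ be independent random signs, independent of $U$, and let the errors be i.i.d.\ standard normal. Set
\[
X_1=\eta,\qquad X_2=\eta+2\alpha g(\xi_1)+\alpha^2\eta',\qquad \mu=X_1+\alpha g(\xi_1).
\]
Candidate 1 contains $X_1$ and a spline in $\wh\xi_1$, with $\tau_1=n/\lambda_0$. Candidate 2 is least squares on $X_2$ alone. The smoothing bias of the first and the omitted-variable bias of the second are of order $\alpha$, and a suitable average cancels them down to order $\alpha^2$. Only the first bias changes in the folds, so cross-validation misses the cancelling weight by an amount of order $1/Q$.

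\section{Conclusion and discussion}\label{sec:conclusion}

For cross-validation averaging of penalized fits, the worst-case requirement on the number of folds is $Q^4\rho_n\to\infty$, and the criterion \eqref{ccv} removes it. Three questions remain. First, the lower bound uses strongly correlated predictors and a heavy penalty. Particular designs may need fewer folds, and we have not studied the size of the effect in finite samples. Second, our bounds hold in probability and concern prediction at the observed design. Bounds in expectation, or for a new curve, need further arguments. Finally, we do not claim that the term $D_n^2$ is optimal. For finite lists and sub-Gaussian errors, the result of \citet{peng} suggests that it can be replaced by $M$.

\appendix
\section{Proofs}

\subsection{Notation}

Write $\ell=h\log n$ and $\kappa=Q/(Q-1)\le2$. Take $n$ so large that $h\le\ell\le1$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, $\preceq$ the positive semidefinite order, and $\circ$ the entrywise product. For $\vartheta\in\{1,1/\kappa\}$ put
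\[
G_a=Z_a(Z_a^\top Z_a+\kappa\vartheta S_a)^{-1}Z_a^\top,\qquad b_a=(I-G_a)\mu .
\]
Then $0\preceq G_a\preceq H_a\preceq P$, and $G_a=H_a$ for the corrected procedure. Define
\[
L^G(\om)=\|b_\om-G_\om\ve\|^2,\qquad V(\om)=\E\|G_\om\ve\|^2,\qquad R^G(\om)=\|b_\om\|^2+V(\om).
\]
Note that $V(\om)\le Cd$. Since $(I-G_a)^2\preceq I-G_a$,
\begin{equation}\label{pos}
\sum_a\om_a\|b_a\|^2\le\mu^\top b_\om\le C\sqrt n\,\|b_\om\| .
\end{equation}

All $O_p$ terms are uniform in $a$ and $\om$, unless $\om$ is said to be nonrandom. A random function $F$ on $\W$ is \emph{negligible} if, for every fixed $\delta>0$,
\[
|F(\om)|\le\delta\{L^G(\om)+R^G(\om)\}+O_p(\Delta_n).
\]
Finite sums of negligible functions are negligible. So is any function bounded by $O_p(\Delta_n^{1/2})(L^G+R^G)^{1/2}$.

Let $\Pi_q$ be the diagonal indicator matrix of fold $q$, and let $W_q=\kappa(\Pi_q-I/Q)$. Then $\kappa(I-\Pi_q)=I-W_q$. For any matrix $B$,
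\[
\sum_q\Pi_qBW_q=B\circ\Gamma,
\]
where $\Gamma_{ij}=1$ if $i$ and $j$ share a fold, and $\Gamma_{ij}=-1/(Q-1)$ otherwise. Finally, let $\mathcal M=\mathrm{range}(P)+\mathrm{span}(\mu)$.

\subsection{Expansion of the out-of-fold predictions}

\begin{lemma}\label{l1}
With probability tending to one, $\sum_q(PW_qP)^2\preceq C\ell P$. Moreover,
\begin{gather}
\sum_q\|PW_qx\|^2\le O_p(\ell)\|x\|^2\quad\text{uniformly in }x\in\mathcal M,\label{f1}\\
\|P\ve\|^2+\sum_q\|P\Pi_q\ve\|^2+\sum_q\|PW_q\ve\|^2=O_p(d).\label{f2}
\end{gather}
\end{lemma}

\begin{proof}
We use the following consequence of the matrix Chernoff bound for sampling without replacement \citep[Theorem 2.2]{tropp}. Let $\Sigma$ be the sum of a simple random sample from a finite population of positive semidefinite $d\times d$ matrices of norm at most $h$. If $\E\Sigma=mI$, then
\[
\Pr(\|\Sigma-mI\|>t)\le2d\exp[-t^2/\{h(2m+t)\}].
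\]

Write $P=OO^\top$, where $O^\top O=I_d$ and the rows $o_i$ of $O$ satisfy $\|o_i\|^2\le h$. Let $N_q=O^\top\Pi_qO-I/Q$ and $t=3\{(\ell/Q)^{1/2}+\ell\}$. Since $t^2\ge3\ell(2/Q+t)$, we have $\max_q\|N_q\|\le t$ with probability at least $1-2dQn^{-3}\ge1-2/n$. On this event $\sum_qN_q^2\preceq Qt^2I$, and also
\[
\sum_qN_q^2=\sum_q(O^\top\Pi_qO)^2-I/Q\preceq(1/Q+t)I-I/Q=tI .
\]
If $Q\ell\le1$, then $Qt^2\le36\ell$. Otherwise $t\le6\ell$. As $O^\top W_qO=\kappa N_q$, the first claim follows.

For nonrandom $x$, the vector $O^\top W_qx/\kappa$ is a centred sample total of the vectors $o_ix_i$. Its mean square is at most $Q^{-1}\sum_i\|o_i\|^2x_i^2$. Hence $\E\sum_q\|PW_qx\|^2\le4h\|x\|^2$. Applying this to $(I-P)\mu$, and the first claim to $\mathrm{range}(P)$, proves \eqref{f1}. Finally, \eqref{f2} follows by taking expectations, since $\sum_q\Pi_q^2=I$ and $\sum_qW_q^2=\kappa I$.
\end{proof}

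We work from now on where the first claim of Lemma~\ref{l1} holds. In particular $\|PW_qP\|^2\le C\ell\le1/4$ for large $n$. Then $Z_a^\top(I-W_q)Z_a\succeq Z_a^\top Z_a/2$, so all training fits exist. By \eqref{f2} and the Cauchy--Schwarz inequality, any vectors $w_q\in\mathrm{range}(P)$ and $w=\sum_q\Pi_qw_q$ satisfy
\begin{equation}\label{cs}
\|w\|^2\le\sum_q\|w_q\|^2,\qquad
|\ve^\top w|+|\ve^\top Pw|\le O_p(\sqrt d)\Big(\sum_q\|w_q\|^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{l2}
Let $s_a=G_aY-Y_a^{\cv}$ and $v_a=(G_a\circ\Gamma)b_a$. Then
\[
s_\om=(G_\om\circ\Gamma)\ve+v_\om+z_\om,
\]
where $\|z_\om\|^2=O_p(n\ell^2)$ and $|\ve^\top z_\om|+|\ve^\top Pz_\om|=O_p(n\ell^{3/2})$. The function
\[
\nu_\om^2=\sum_q\Big\|\sum_a\om_aG_aW_qb_a\Big\|^2
\]
is negligible, and $\|v_\om\|\le\nu_\om$. Uniformly in $x\in\mathcal M$,
\begin{equation}\label{cross}
|x^\top(G_\om\circ\Gamma)\ve|\le O_p(\sqrt{d\ell})\,\|x\| .
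\end{equation}
\end{lemma}

\begin{proof}
Fix $a$ and drop it from the notation. Let $\theta_q$ be the coefficient vector fitted without fold $q$. Its normal equations, multiplied by $\kappa$, read $Z^\top(I-W_q)(Y-Z\theta_q)=\kappa\vartheta S\theta_q$. Therefore $y_q=GY-Z\theta_q\in\mathrm{range}(P)$ satisfies
\[
y_q=GW_q(Y-Z\theta_q)=GW_q(\ve+b-G\ve+y_q).
\]
It follows that $\|y_q\|\le2\|PW_q(\ve+b-G\ve)\|$. The vector $b-G\ve$ lies in $\mathcal M$ and has squared norm $O_p(n)$. By \eqref{f1} and \eqref{f2}, $\sum_q\|y_q\|^2=O_p(d+n\ell)=O_p(n\ell)$.

Since $s=\sum_q\Pi_qy_q$, the expansion holds with $z=\sum_q\Pi_qw_q$ and $w_q=GW_q(y_q-G\ve)$. Lemma~\ref{l1} gives
\[
\sum_q\|w_q\|^2\le C\ell\sum_q\|y_q\|^2+C\ell\|P\ve\|^2=O_p(n\ell^2).
\]
The bounds on $z_a$ follow from \eqref{cs} and $d\le n\ell$. They pass to $z_\om$ by convexity.

Next, \eqref{cs} gives $\|v_\om\|\le\nu_\om$. Convexity, \eqref{f1} and \eqref{pos} give
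\[
\nu_\om^2\le O_p(\ell)\sum_a\om_a\|b_a\|^2\le O_p(\sqrt n\,\ell)\|b_\om\|,
\]
which is negligible because $n\ell^2\le\Delta_n$. Finally, $G_\om\circ\Gamma$ is symmetric, so $x^\top(G_\om\circ\Gamma)\ve=\ve^\top\sum_q\Pi_qG_\om W_qx$. Now \eqref{cross} follows from \eqref{cs} and \eqref{f1}.
\end{proof}

\subsection{Uniform control of the noise}

\begin{lemma}\label{l3}
\begin{enumerate}[(i)]
\item The functions $\ve^\top b_\om$, $\ve^\top v_\om$, $\ve^\top Pv_\om$ and $\ve^\top(G_\om\circ\Gamma-G_\om)\ve$ are negligible.
\item For fixed $\delta>0$, $R^G(\om)\le(1+\delta)L^G(\om)+O_p(K_n)$ uniformly in $\om$.
\item For fixed $\delta>0$ and nonrandom $\om$, $L^G(\om)\le(1+\delta)R^G(\om)+O_p(K_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use the fact that the projection of $\ve$, or of $P\ve$, onto a $k$-dimensional space independent of $\ve$ has mean squared norm at most $Ck$.

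\emph{The bounds with $d$ in place of $K_n$.} As $b_\om\in\mathcal M$, we have $|\ve^\top b_\om|\le O_p(\sqrt d)\|b_\om\|$. By \eqref{cs}, the two terms in $v_\om$ are at most $O_p(\sqrt d)\nu_\om\le\nu_\om^2+O_p(d)$. By \eqref{cs} and \eqref{f2}, $\ve^\top(G_\om\circ\Gamma)\ve=O_p(d)$. Both $\ve^\top G_\om\ve$ and $\|G_\om\ve\|^2$ are at most $\|P\ve\|^2=O_p(d)$, and $V(\om)\le Cd$. All three parts follow.

It remains to prove the bounds with $D^2=D_n^2$ in place of $K_n$, under Condition~\ref{c3}.

\emph{Reduction to dimension $D$.} We truncate a Neumann series, a device used for parametric elliptic equations \citep[see][]{bc}. Cover $[n^{-A},n^A]^{k_m}$ by $\lceil2A\log_2n\rceil^{k_m}$ boxes $\prod_k[\tau_k^0/2,\tau_k^0]$, and assign each candidate of family $m$ to one box containing it. Let $\Sigma_\tau=Z_a^\top Z_a+\kappa\vartheta S_a$, and let $\Sigma_0$ be its value at $\tau^0$. The matrix $E_\tau=I-\Sigma_0^{-1/2}\Sigma_\tau\Sigma_0^{-1/2}$ is affine in $\tau$ and satisfies $0\preceq E_\tau\preceq I/2$. With $N=\lceil2\log_2n\rceil$, put
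\[
\wt G_a=Z_a\Sigma_0^{-1/2}\Big(\sum_{j=0}^NE_\tau^j\Big)\Sigma_0^{-1/2}Z_a^\top,\qquad
\wt b_a=(I-\wt G_a)\mu,\qquad \wt v_a=(\wt G_a\circ\Gamma)\wt b_a .
\]
Since $\|Z_a\Sigma_0^{-1/2}\|\le1$, we have $0\preceq\wt G_a\preceq G_a$ and $\|G_a-\wt G_a\|\le n^{-2}$. Using $\|B\circ\Gamma\|\le\|B\|_F\le\sqrt n\|B\|$, we also get $\|v_a-\wt v_a\|\le C/n$. Replacing $(G_a,b_a,v_a)$ by these approximations therefore changes $L^G$, $R^G$ and the functions in (i) by $O_p(1)$. We make this replacement and omit the tildes.

On each box the three objects are polynomials in $\tau$ of degree at most $2N$. The spans $\mathcal G$, $\mathcal B$ and $\mathcal V$ of the $G_a$, the $b_a$ and the $v_a$ thus each have dimension at most
\[
\sum_m\{\lceil2A\log_2n\rceil(2N+1)\}^{k_m}\le D,
\]
which fixes $C_A$. None of these spaces depends on $\ve$. Let $(B_j)$ be a Frobenius-orthonormal basis of $\mathcal G$. Condition~\ref{c3}(a) gives $\|G_\om\|_F^2\le CV(\om)$.

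\emph{Part (i).} Projection onto $\mathcal B$ and $\mathcal V$ bounds the three linear terms by $O_p(\sqrt D)(\|b_\om\|+\|v_\om\|)$, which is negligible by Lemma~\ref{l2}. The matrix $B_j\circ\Gamma-B_j$ has zero diagonal and Frobenius norm at most $2$. Its quadratic form in $\ve$ therefore has mean square at most $C$, and only second moments of the errors enter this bound. By the Cauchy--Schwarz inequality, the quadratic term is at most $O_p(\sqrt D)\|G_\om\|_F$.

\emph{Part (ii).} For $\Lambda>0$ put $u_i=\min(\ve_i^2,\Lambda)$ and $\varrho(\Lambda)=\sup_{n,i}\E(\ve_i^2-u_i)$. Uniform integrability gives $\varrho(\Lambda)\to0$ as $\Lambda\to\infty$. Define the bilinear form
\[
\Xi(B,B')=\sum_{i\ne j}(BB')_{ij}\ve_i\ve_j+\sum_i(BB')_{ii}(u_i-\E u_i).
\]
Then $\E\,\Xi(B,B')^2\le C_\Lambda\|B\|^2\|B'\|_F^2$.

By the theorem of \citet{kw}, a compact subset of a space of dimension at most $D$ carries a probability measure $\varpi$ such that $f^2\le D\int f^2\,d\varpi$ on that set, for every linear functional $f$. Apply this to the closure of $\{G_a\}$, whose elements have operator norm at most one. For $f$ take each $\Xi(\cdot,B_j)$ and each coordinate of $B\mapsto P_{\mathcal B}B\ve$, where $P_{\mathcal B}$ projects onto $\mathcal B$. Summing and taking expectations gives
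\[
\E\sup_a\Big\{\sum_j\Xi(G_a,B_j)^2+\|P_{\mathcal B}G_a\ve\|^2\Big\}\le C_\Lambda D^2 .
\]
By convexity, $|\Xi(G_\om,G_\om)|\le O_p(D)\|G_\om\|_F$ and $|b_\om^\top G_\om\ve|\le O_p(D)\|b_\om\|$. Now use the identity
\begin{equation}\label{LR}
L^G(\om)-R^G(\om)=-2b_\om^\top G_\om\ve+\Xi(G_\om,G_\om)
+\sum_i(G_\om^2)_{ii}\{\ve_i^2-u_i-\E(\ve_i^2-u_i)\}.
\end{equation}
Its last term is at least $-C\varrho(\Lambda)V(\om)$. Thus $L^G\ge\{1-C\varrho(\Lambda)\}R^G-O_p(D)(R^G)^{1/2}$. Choosing $\Lambda$ large proves (ii).

\emph{Part (iii).} For nonrandom $\om$, \eqref{LR} gives $\E|L^G-R^G|\le C_\Lambda(R^G)^{1/2}+C\varrho(\Lambda)R^G$. By Markov's inequality,
\[
\Pr\{L^G>(1+\delta)R^G+t\}\le C_\Lambda(\delta t)^{-1/2}+C\varrho(\Lambda)/\delta .
\]
The right side is made arbitrarily small by choosing first $\Lambda$ and then $t$.
\end{proof}

\begin{lemma}\label{l4}
The function $CV_Q(\om)-\|\ve\|^2-L^G(\om)-\|s_\om\|^2$ is negligible. For $\vartheta=1/\kappa$, so is $CV_Q^c(\om)-\|\ve\|^2-L(\om)$.
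\end{lemma}

\begin{proof}
We have $Y-Y_\om^{\cv}=\ve+(b_\om-G_\om\ve)+s_\om$. Expanding the squares shows that both functions have the form
\[
2\ve^\top b_\om+2\ve^\top(G_\om\circ\Gamma-G_\om)\ve+2\ve^\top(v_\om+z_\om)+2x^\top s_\om .
\]
Here $x=b_\om-G_\om\ve$ for the first function, and $x=(I-P)\mu-P\ve$ for the second. The first three terms are negligible by Lemmas \ref{l2} and \ref{l3}(i).

For $x\in\mathcal M$, Lemma~\ref{l2} and $d\le n\ell$ give
\[
|x^\top s_\om|\le\|x\|\{\nu_\om+O_p(\sqrt n\,\ell)\}\le\delta\|x\|^2+\delta^{-1}\nu_\om^2+O_p(\Delta_n).
\]
This settles $x=b_\om-G_\om\ve$, whose squared norm is $L^G(\om)$. It also settles $x=(I-P)\mu=(I-P)b_\om$, whose squared norm is at most $R^G(\om)$. For $x=P\ve$, \eqref{cross} gives $|x^\top(G_\om\circ\Gamma)\ve|=O_p(d\sqrt\ell)=O_p(n\ell^{3/2})$. The remaining terms $\ve^\top Pv_\om$ and $\ve^\top Pz_\om$ are negligible by Lemmas \ref{l3}(i) and \ref{l2}.
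\end{proof}

\subsection{Proofs of Theorems \ref{t1} and \ref{t3}}

Choose a nonrandom $\om^0$ with $R^G(\om^0)\le\inf_\W R^G+1$. Since $\delta$ is arbitrary, we rename fixed multiples of it without comment.

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: the smoothers $G_a$.} Two distinct observations share a fold with probability at most $1/Q$. Hence $\E\Gamma_{ij}^2\le1/(Q-1)$ for $i\ne j$. As $(G_\om)_{ii}\le h$,
\[
\E\|(G_{\om^0}\circ\Gamma)\ve\|^2\le V(\om^0)/(Q-1)+Cnh^2 .
\]
By Lemma~\ref{l2}, $\|s_{\om^0}\|^2$ is at most $O_p\{V(\om^0)/Q\}$ plus a negligible term. Insert Lemma~\ref{l4} into $CV_Q(\wh\om)\le CV_Q(\om^0)+1$ and discard $\|s_{\wh\om}\|^2\ge0$. This gives
\[
L^G(\wh\om)\le L^G(\om^0)+\delta(L^G+R^G)(\wh\om)+\delta(L^G+R^G)(\om^0)+O_p\{\Delta_n+V(\om^0)/Q\}.
\]
Apply Lemma~\ref{l3}(ii) at $\wh\om$ and Lemma~\ref{l3}(iii) at $\om^0$ to obtain
\begin{equation}\label{Goracle}
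\max\{L^G(\wh\om),R^G(\wh\om)\}\le(1+\delta)\inf_\W R^G+O_p\{\Delta_n+V(\om^0)/Q\}.
\end{equation}

Let $\Psi_n=\Delta_n+\min(n/Q^4,d+\pi_n)$. The inequality $t\le\delta+t^4/\delta^3$, applied to $t=O_p(1/Q)$, and the bound $V(\om^0)\le Cn$ give
\[
O_p\{V(\om^0)/Q\}\le\delta R^G(\om^0)+O_p(n/Q^4).
\]
The same term is also $O_p(d)$. So the remainder in \eqref{Goracle} may be replaced by $O_p(\Psi_n)$.

\emph{Step 2: from $G_a$ to $H_a$.} For $\vartheta=1$, the resolvent identity gives
\[
H_a-G_a=G_a(I-H_a)/(Q-1).
\]
The left side is symmetric, so $G_a$ and $H_a$ commute. Consequently
\[
(Q-1)^2(H_a-G_a)^2\preceq H_a^2(I-H_a)^2\preceq I-H_a\preceq I-G_a .
\]
Let $m(\om)=\min\{R(\om),R^G(\om)\}$. By convexity and the argument for \eqref{pos},
\[
\|(H_\om-G_\om)\mu\|^2\le\frac{C}{Q^2}\min\big\{\pi_n,\sqrt{n\,m(\om)}\big\}
\le\delta^2m(\om)+C_\delta\min(\pi_n,n/Q^4).
\]
Also $\|(H_\om-G_\om)\ve\|^2\le4\|P\ve\|^2/Q^2$, and the right side has mean at most $Cd/Q^2$. We have $d/Q^2\le\Psi_n$, because $d/Q^2\le\min(d,\,n/Q^4+d^2/n)$ and $d^2/n\le n\ell^2$.

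The inequality $\|x+y\|^2\le(1+\delta)\|x\|^2+(1+1/\delta)\|y\|^2$ now yields, uniformly in $\om$,
\[
\max(R,R^G)\le(1+\delta)\min(R,R^G)+C_\delta\Psi_n,\qquad
L\le(1+\delta)L^G+\delta R^G+O_p(\Psi_n).
\]
Together with Step 1, this gives $\max\{L(\wh\om),R(\wh\om)\}\le(1+\delta)R_*+O_p(\Psi_n)$. Lemma~\ref{l3}(ii) with $\vartheta=1/\kappa$ gives $R_*\le(1+\delta)L_*+O_p(K_n)$, and \eqref{main} follows. Under the two additional hypotheses $\Psi_n=o(R_*)$, which gives \eqref{opt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Here $G_a=H_a$. By Lemmas \ref{l4} and \ref{l3}(ii), uniformly in $\om$,
\[
\big|CV_Q^c(\om)-\|\ve\|^2-L(\om)\big|\le\delta L(\om)+O_p(\Delta_n).
\]
This proves the assertion for every subset $\W'$, including $\W$ itself. Lemma~\ref{l3}(ii) bounds $R(\wt\om)$ by $(1+\delta)L(\wt\om)+O_p(K_n)$. Lemma~\ref{l3}(iii) gives $L_*\le L(\om^0)\le(1+\delta)R_*+O_p(K_n)$. Combining these three bounds completes the proof.
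\end{proof}

\subsection{Proof of Proposition \ref{p1}}

From here on, probabilities include the design. Write $\|x\|_n^2=\|x\|^2/n$, with inner product $\langle\cdot,\cdot\rangle_n$, and put $J=J_n$. We use the inverse inequalities for a cubic polynomial $\varphi$ on an interval $I$:
\[
\sup_I(\varphi^{(j)})^2\le C|I|^{-2j-1}\int_I\varphi^2,\qquad j=0,1,2 .
\]

(a) The argument is of the kind used by \citet{stone}. Write a member of the full model as $F=x^\top\gamma+\sum_k\varphi_k$, with $\int\varphi_k=0$ for $k\ge2$. Put $\mathcal N(F)^2=\|\gamma\|^2+\sum_k\int\varphi_k^2$. Conditioning on $\xi$ shows that $\|\gamma\|^2\le C\,\E F^2$, and hence $\E(\sum_k\varphi_k)^2\le C\,\E F^2$. The density bounds then give $\E F^2\asymp\mathcal N(F)^2$. The inverse inequality gives $\sup F^2\le CJ\mathcal N(F)^2$.

In a basis orthonormal for $\E F^2$, the empirical Gram matrix at the true scores therefore has mean squared Frobenius distance $O(J^2/n)\to0$ from the identity. By Chebyshev's inequality, with probability tending to one each knot interval contains at most $Cn/J$ of the true scores. The inverse inequality with $j=1$ then gives, uniformly over splines $\varphi$,
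\[
\|\varphi(\wh\xi_k)-\varphi(\xi_k)\|_n^2\le CJ^2\max_i|\wh\xi_{ik}-\xi_{ik}|^2\int\varphi^2=o_p(1)\int\varphi^2 .
\]
Let $\wh F$ be the vector of values of $F$ at the estimated scores. With probability tending to one,
\begin{equation}\label{equiv}
c\,\mathcal N(F)^2\le\|\wh F\|_n^2\le C\mathcal N(F)^2\qquad\text{for all }F .
\end{equation}
Thus $P_{ii}=\sup_F\wh F_i^2/\|\wh F\|^2\le CJ/n$. The conclusion is unchanged if the entries of the $X_i$ are perturbed by amounts that are uniformly $o_p(1)$, since each $\wh F_i$ then changes by $o_p(1)\mathcal N(F)$.

(b) Suppose that $f_1$ is not affine, and normalize $\int f_k=0$ for $k\ge2$. Let $b_a=(I-H_a)\mu$. Let $\theta_a$ be the coefficient vector of the noise-free fit $H_a\mu$, and let $\varphi_{a1}$ be its first spline component. The $f_k$ are uniformly continuous and can be uniformly approximated by splines. Hence \eqref{equiv} gives $\|\varphi_{a1}-f_1\|_{L^2}\le C\|b_a\|_n+o_p(1)$, uniformly in $a$. The $L^2$ distance from $\varphi_{a1}$ to the affine functions is at most $\|\varphi_{a1}''\|_{L^2}$. So, with probability tending to one,
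\[
\|b_a\|_n^2+\textstyle\int(\varphi_{a1}'')^2\ge c\qquad\text{for all }a .
\]

Let $m=\min(J,\lfloor n^{1/9}\rfloor)$. Merge the knot intervals into $m$ intervals of length at least $1/(2m)$. Splines on this coarser partition satisfy $\int(\varphi'')^2\le C_1m^4\|\varphi(\wh\xi_1)\|_n^2$ for some $C_1\ge1$. Put $\lambda=1/(C_1m^4)$. Call a candidate \emph{stiff} if it omits $\xi_1$ or has $\tau_1\ge\lambda n$.

Every candidate satisfies $\mu^\top b_a=\|b_a\|^2+\theta_a^\top S_a\theta_a\ge0$, and a stiff one satisfies $\mu^\top b_a\ge c\lambda n$. If the stiff candidates carry weight at least $1/2$, then $R(\om)\ge(\mu^\top b_\om)^2/\|\mu\|^2\ge c\lambda^2n\ge cm$.

Otherwise, let $x=\varphi(\wh\xi_1)$ for a coarse spline $\varphi$. If $a$ is not stiff, then choosing $\theta$ to represent $\varphi/2$ gives
\[
x^\top H_ax=\max_\theta\{2x^\top Z_a\theta-\|Z_a\theta\|^2-\theta^\top S_a\theta\}\ge\|x\|^2/2 .
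\]
Thus $x^\top H_\om x\ge\|x\|^2/4$ on a space of dimension at least $m$. It follows that $R(\om)\ge c\|H_\om\|_F^2\ge cm$. \qed

\subsection{Proof of Theorem \ref{t2}}

Consider Design 2, and write $\xi=\xi_1$. Note that $\alpha\gg n^{-1/4}$. There is a cubic spline $g_J$ with $\|g-g_J\|_\infty+\|g''-g_J''\|_\infty\le CJ^{-2}=O(n^{-1/2})$ \citep{deboor}.

\emph{Step 1: the conditions.} The full model is spanned by the splines in $\wh\xi$, by $\eta$, and by
\[
\{X_2-\eta-2\alpha g_J(\wh\xi)\}/\alpha^2=\eta'+O_p(n^{-1/3}/\alpha)=\eta'+o_p(1),
\]
where the error is uniform over the observations. The proof of Proposition~\ref{p1}(a) gives $h\le Cn^{-3/4}$ with probability tending to one. Hence Conditions \ref{c1}--\ref{c3} hold, with $D_n=2$ and $\Delta_n\le C$.

\emph{Step 2: the first candidate.} Give it the smoothing parameter $sn/\lambda_0$. The value $s=1$ yields $H_1$, and $s=\kappa$ yields $G_1$. Put $t=s/(1+s)\in[1/2,2/3]$. For $F=\gamma\eta+\varphi$ with $\varphi$ a spline, define
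\[
[F,F]=\|\wh F\|_n^2+(s/\lambda_0)\textstyle\int(\varphi'')^2,\qquad \|F\|_*=|\gamma|+\|\varphi\|_{C^1},
\]
and let $[\cdot,\cdot]$ be the associated bilinear form. The joint empirical distribution function of $(\eta_i,\xi_i)$ has uniform error $O_p(n^{-1/2})$. Integration by parts and the accuracy of the scores give, uniformly in $\psi$,
\begin{equation}\label{emp}
\Big|n^{-1}\sum_i\psi(\eta_i,\wh\xi_i)-\E\psi(\eta,\xi)\Big|\le O_p(n^{-1/3})\max_{e=\pm1}\|\psi(e,\cdot)\|_{C^1}.
\end{equation}
Take $\psi=F^2$ and use $\|\varphi\|_{C^1}^2\le C\int\{\varphi^2+(\varphi'')^2\}$. With probability tending to one, $[F,F]\ge c\|F\|_*^2$ for all $F$. The $i$th diagonal entry of the smoother is $\sup_F\wh F_i^2/(n[F,F])\le C/n$, so its trace is bounded. The second candidate has trace one. The variance parts of $R(\om)$ and $R^G(\om)$ are therefore bounded by $C$.

The noise-free fit $F_s$ satisfies $[F_s,F]=\langle\mu,\wh F\rangle_n$ for all $F$. Let $F^\dagger=\eta+\alpha(1-t)g_J$. Since $s(1-t)=t$,
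\[
[F_s-F^\dagger,F]=\alpha\big\langle g(\xi)-(1-t)g_J(\wh\xi),\wh F\big\rangle_n-\frac{\alpha t}{\lambda_0}\int g_J''\varphi'' .
\]
By \eqref{emp} and \eqref{beam} respectively, each of the two terms in this difference equals $\alpha t\int g\varphi+O_p(\alpha n^{-1/3})[F,F]^{1/2}$. Taking $F=F_s-F^\dagger$ gives $\|\wh F_s-\wh F^\dagger\|_n=O_p(\alpha n^{-1/3})$. Thus the bias vector of the first candidate is $\alpha tg(\xi)+o_p(\alpha^2)$ in the norm $\|\cdot\|_n$.

\emph{Step 3: the second candidate.} The variables $\eta,\eta',g(\xi)$ are bounded and orthonormal. The noise-free least squares coefficient of $X_2$ is therefore $(1+2\alpha^2)/(1+4\alpha^2+\alpha^4)+O_p(n^{-1/2})$. Since $n^{-1/2}=o(\alpha^2)$, the bias vector is $-\alpha c_\alpha g(\xi)+\alpha^2u+o_p(\alpha^2)$, where
\[
c_\alpha=\frac{1-\alpha^4}{1+4\alpha^2+\alpha^4},\qquad
u=\frac{(2+\alpha^2)\eta-(1+2\alpha^2)\eta'}{1+4\alpha^2+\alpha^4}.
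\]
For $\alpha\le1/2$ we have $c_\alpha\in[2/5,1]$ and $m_\alpha=\E u^2\in[1,5]$.

\emph{Step 4: the weights.} Let $y$ be the weight on the second candidate, and put
\[
\mathcal E_t(y)=\{t-y(t+c_\alpha)\}^2+\alpha^2m_\alpha y^2,\qquad e_t=(t+c_\alpha)^2+\alpha^2m_\alpha .
\]
Completing the square gives
\[
\mathcal E_t(y)=\frac{\alpha^2m_\alpha t^2}{e_t}+e_t(y-y_t)^2,\qquad y_t=\frac{t(t+c_\alpha)}{e_t}\in(0,1).
\]
Here $e_t\asymp1$, so $\min_y\mathcal E_t\asymp\alpha^2$. The empirical Gram matrix of $\eta,\eta',g(\xi)$ tends to the identity, and the variance parts are $o(n\alpha^4)$. Steps 2 and 3 therefore give, uniformly in $y\in[0,1]$,
\[
R(y)=\{1+o_p(1)\}\,n\alpha^2\mathcal E_{1/2}(y),\qquad
R^G(y)=\{1+o_p(1)\}\,n\alpha^2\mathcal E_{t'}(y),
\]
where $t'=\kappa/(1+\kappa)\ge1/2+1/(4Q)$. In particular, $\rho_n\asymp\alpha^4$.

The remainder in \eqref{Goracle} is now $O_p(1)$, while $\inf_\W R^G\asymp n\alpha^4\to\infty$. Hence the selected weight $\wh y$ satisfies $\mathcal E_{t'}(\wh y)=\mathcal E_{t'}(y_{t'})+o_p(\alpha^2)$. It follows that $\wh y-y_{t'}=o_p(\alpha)=o_p(1/Q)$. On $[1/2,2/3]$,
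\[
\frac{dy_t}{dt}=\frac{c_\alpha(t+c_\alpha)^2+(2t+c_\alpha)\alpha^2m_\alpha}{e_t^2}\ge c .
\]
So $\wh y-y_{1/2}\ge c/Q$ with probability tending to one, and
\[
R(\wh y)/R_*\ge\{1-o_p(1)\}\{1+c/(Q\alpha)^2\}.
\]
Since $Q\alpha$ is bounded, the factor $1-o_p(1)$ can be absorbed by decreasing $c$. As $(Q\alpha)^2\asymp(Q^4\rho_n)^{1/2}$, the theorem follows. \qed

\end{document}
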